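# Single-Pass Submodular Maximization under a Knapsack Constraint with Quasi-Polynomial Dependence on the Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study streaming maximization of a monotone submodular function under a knapsack constraint with integer sizes and capacity $K$. We give a deterministic single-pass $(1/2-\varepsilon)$-approximation algorithm with space $K\,\mathrm{polylog}(K)\,2^{O(\log^9(1/\varepsilon))}+K^{O(1)}$. The previous single-pass algorithm with this ratio has space linear in $K$, but its dependence on $\varepsilon$ comes from Ramsey's theorem. Our term $K^{O(1)}$ is independent of $\varepsilon$. It is not needed if every item occupies at most a small constant fraction of the knapsack, or if the capacity may be exceeded by a factor $1+\varepsilon$. We also obtain the ratio $1/2+\Omega(1/K)$ in a single pass with space quasi-polynomial in $K$, and the ratio $1/2-\varepsilon$ in two passes with space $O(K\log K/\varepsilon)$.

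## 1 Introduction

Let $f:2^E\to\mathbb R_+$ be *monotone* and *submodular*, so that $f(S\cup\{e\})-f(S)$ is nonnegative and does not increase as $S$ grows. Each item $e\in E$ has a positive integer size $c(e)\le K$, where $K$ is an integer. We consider the problem

$$\text{maximize } f(S)\quad\text{subject to}\quad c(S):=\sum_{e\in S}c(e)\le K. \tag{1}$$

The items arrive in adversarial order, and $f$ is given by a value oracle, which may be called on infeasible sets. Space is the number of items and numbers stored. It must not depend on $|E|$.

Huang, Kakimura and Yoshida [8] obtained the ratios $4/11-\varepsilon$ in one pass and $2/5-\varepsilon$ in three passes, with space $K\,\mathrm{poly}(\varepsilon^{-1})\,\mathrm{polylog}(K)$. Huang and Kakimura [5] reached $2/5-\varepsilon$ in one pass. Recently, Hajiaghayi, Mittal and Monemizadeh [4, Theorem 1.8] reached $1/2-\varepsilon$ in one pass with space $O_\varepsilon(k)$, where $k\le K$ is the largest cardinality of a feasible set. No constant ratio above $1/2$ is possible in one pass with space independent of $|E|$ [3].

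The constant hidden in $O_\varepsilon(k)$ is obtained from Ramsey's theorem. This leaves open how much space it takes to approach $1/2$, or to attain it. We show that quasi-polynomial space suffices for both.

**Theorem 1.1.** *For the problem (1) and $\varepsilon\in(0,1/2)$, there are deterministic streaming algorithms with the following guarantees.*

1. *A single pass, ratio $1/2-\varepsilon$, and space*
$$K\cdot\mathrm{polylog}(K)\cdot 2^{O(\log^9(1/\varepsilon))}+K^{O(1)}.$$
*The last term can be omitted if all sizes are at most $\zeta K$, for an absolute constant $\zeta>0$, or if the output may have size $(1+\varepsilon)K$.*
2. *A single pass, ratio $1/2+\Omega(1/K)$, and space $K^{O(\log^8K)}$.*
3. *Two passes, ratio $1/2-\varepsilon$, and space $O(K\log K/\varepsilon)$.*

*All hidden constants are absolute.*

In particular, space polynomial in $K$ gives the single-pass ratio $1/2-2^{-(\log K)^{1/9}}$. Part 1 improves on [4] in the dependence on $\varepsilon$, and not in every respect. For fixed $\varepsilon$ and large $K$, the algorithm of [4] uses less space, and it also allows real sizes. Our absolute constants in parts 1 and 2 are very large.

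**Our Technique** The algorithm grows a tree of partial solutions, each node trying every choice of a few parameters. The space is exponential in the depth, so our task is to show that depth $\mathrm{polylog}(1/\varepsilon)$ is enough.

One can spend a level on each optimal item, guessing a substitute for it, as is done for matroids in [7]. This needs too many levels. Marginal-ratio thresholding [2, 8] handles many optimal items in one level, but it may use up the room needed for a later large item.

We combine the two by tracking how far the capacity used is ahead of, or behind, the optimal solution. The threshold is the slope of a convex potential of this quantity. With a hyperbolic cosine potential, familiar from balancing games [9], a small deviation amplifies a surplus from $\mathrm{poly}(\varepsilon)$ to $1/\mathrm{polylog}(1/\varepsilon)$.

Items that are too large for this control pay for their own errors. The selection rule behind [8, Theorem 5.1] gives a gain quadratic in the value of an item, and we design a second potential around that gain. Section 2 describes the tree. Section 3 shows that a large optimal item allows a ratio above $1/2$ at constant depth. Section 4 proves the single-pass results, and Section 5 treats two passes.

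**Related Work** For a cardinality constraint, the ratio $1/2-\varepsilon$ is due to Badanidiyuru et al. [2], whose method of guessing the optimal value we use. For a knapsack constraint, the algorithms of [1, 6] achieve $1/2-\varepsilon$ with space polynomial in $1/\varepsilon$, using $O(1/\varepsilon)$ passes. Our two-pass algorithm borrows from [1] the idea of adding one best item to a partial solution.

**Notation** We write $S+e=S\cup\{e\}$, $S-e=S\setminus\{e\}$, and $f(X\mid S)=f(S\cup X)-f(S)$. An optimal solution is denoted by OPT. We assume $K\ge2$ and, after subtracting a constant, $f(\emptyset)=0$.

## 2 Branching Framework with Approximate Optimal Value

Until Section 4.3, the capacity $K$ and the sizes may be real, and all sizes lie in a known finite set $\mathcal C\subset[1,\infty)$. We compete with a fixed set $O$ satisfying $c(O)\le2K$ and $1\le f(O)\le2$. The parameters are a depth $D$ and a small $\delta>0$ with $1/\delta$ an integer.

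### 2.1 The Algorithm

Each node of the tree is a feasible set, created at some moment of the stream.

> **Algorithm 1.** Create the root $\emptyset$. Every node $S$ of depth less than $D$ runs the following procedures on the items arriving after its creation. It does so for all $d\in\mathcal C$, all $\tau=(1+\delta)^j\delta/K\le1/\delta$ with $j\in\mathbb Z_{\ge0}$, and all multiples $y\in(0,1]$ and $z\in[0,1]$ of $\delta$.
>
> **Threshold**$(\tau,d)$. Start with $X:=S$. Add an arriving $e$ to $X$ if $c(e)\le d$, $c(X)\le9K$ and $f(e\mid X)\ge\tau c(e)$. If this increases $\lfloor f(X)/\delta\rfloor$ and $X$ is feasible, create a child equal to $X$.
>
> **Candidates**$(y,z,d)$. Start with $Y:=\emptyset$. Add an arriving $e$ to $Y$, and create the child $S+e$, if $c(e)\le d$, $c(S+e)\le K$, $|Y|<1/\delta$, $f(e\mid S)\ge y$ and $f(e\mid S\cup Y)\ge y-z|Y|$.
>
> **Output.** Pack the items accepted by each Threshold$(\tau,d)$, in order, into bins of capacity $d$, opening a new bin when an item does not fit. Return the best feasible set that is a node, or the union of a node and a bin.

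A node has $(|\mathcal C|\log K/\delta)^{O(1)}$ procedures and children, and each procedure uses space $O(K+1/\delta)$. If a node of value at least $1$ appears, we stop and return it. This will always suffice for us, so **all statements until Section 4.3 assume that every node has value less than 1.**

### 2.2 Positions and Moves

The analysis follows one path of the tree.

**Definition 2.1.** Let $S$ be a node and let $O'\subseteq O$, listed in order of arrival. The tuple $(n,w,b,O')$ is a *position at $S$ with target $T$* if all items of $O'\setminus S$ arrive after the creation of $S$, and
$$f(S)\ge T-n,\qquad f(S\cup O')\ge T+w,\qquad c(S)\le K-b.$$
A *move* leads to a position at $S$ or at a child of $S$, with target $T-O(\delta)$.

Thus $n$ is the value still needed, $w$ is the value we can afford to miss, and $b$ is the room left.

**Lemma 2.2.** *Let $o$ be the first item of $O'$, and suppose $c(o)\le b$. Let $y$ be $f(o\mid S)$ rounded down to a multiple of $\delta$. The following moves are available:*

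- Skip, *to* $(n,\ w-y,\ b,\ O'-o)$;
- Buy, *to* $(n-y,\ w,\ b-c(o),\ O')$;
- Swap, *if $y\le n+w$, to* $\big(n-y,\ w-y+\frac{y^2}{2(n+w)},\ b-c(o),\ O'-o\big)$, *where $0/0=0$.*

*Proof.* For Skip, and for all moves when $y=0$, stay at $S$ and use submodularity. Suppose $y>0$. We have $y<1$, since otherwise Candidates$(1,0,c(o))$ creates a node of value at least $1$. For Buy, take the first child made by Candidates$(y,0,c(o))$. It is created no later than the arrival of $o$.

For Swap we follow the argument of [8, Theorem 5.1]. Let $z$ be $y^2/(2(n+w))$ rounded down to a multiple of $\delta$. Put $Q=S\cup(O'-o)$ and $U=T+w-\delta$, so that $f(Q)\ge U-y$. We need an item $e$ with $f(Q+e)\ge U-y+z$ that Candidates$(y,z,c(o))$ accepts no later than $o$. If $z=0$, the first accepted item will do.

Suppose that $z>0$ and that there is no such item. Then $o$ is rejected. Hence the set $Y$ held when $o$ arrives is nonempty. By submodularity, the set $Y_j$ of its first $j\ge1$ items satisfies
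$$f(Q\cup Y_j)<j(U-y+z)-(j-1)f(Q)\le U-y+jz. \tag{2}$$
Let $t=\lfloor y/z\rfloor\in[1,1/\delta]$. If $|Y|<t$, the rejection of $o$ means $f(o\mid S\cup Y)<y-z|Y|$. With (2), this gives $f(S\cup O')<U$, which is false. So $|Y|\ge t$, and
$$f(S\cup Y_t)\ge T-n+ty-zt(t-1)/2.$$
Now (2) yields $n+w>(t+1)(y-zt/2)>y^2/(2z)$, contrary to the choice of $z$. ∎

**Lemma 2.3 (Batch move).** *Let $O_1$, the* block, *be a prefix of $O'$ whose items have size at most $d\in\mathcal C$. Let $0\le\tau\le1/\delta$, and let the* quota *$m_0>0$ satisfy $m_0+d\le b$. There is a move to*
$$(n-\tau m,\ w-\tau m',\ b-m,\ O'\setminus O_2),$$
*where $O_2$ is a prefix of $O_1$, $m'=c(O_2)$, $0\le m<m_0+d$, and either $O_2=O_1$ or $m\ge m_0$.*

*Proof.* Let $\hat\tau$ be the largest available threshold not exceeding $\max\{\tau,\delta/K\}$. Follow Threshold$(\hat\tau,d)$ until the accepted size $m$ reaches $m_0$ or all of $O_1$ has arrived. Let $X$ be its set at that moment, and let $O_2$ be the part of $O_1$ that has arrived.

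The set $X$ is feasible, and $1>f(X\mid S)\ge\hat\tau m\ge\tau m-\delta$. Every $o\in O_2$ has $f(o\mid X)\le\hat\tau c(o)$, so $f(O_2\mid X)\le\tau m'+2\delta$. Move to the last child that this procedure has created, or stay at $S$ if there is none. That node is a subset of $X$ of value at least $f(X)-\delta$. By submodularity, using it in place of $X$ loses at most $\delta$ in each value inequality. ∎

## 3 Beating 1/2 with a Large Item

For $o^*\in O'$, let $c^*=c(o^*)$ and $B=c(O')$. Let $B^*$ be the total size of $o^*$ and the items after it in $O'$. Define
$$\chi=\frac{(c^*)^2}{B^*B}.$$

**Theorem 3.1.** *Let $s\in(0,1/2)$. Suppose that $O'\setminus S$ arrives after the creation of the node $S$, that $c(S)+c(O')\le K$, and that $o^*\in O'$. Using $O_s(1)$ levels below $S$, Algorithm 1 finds a solution of value at least*
$$f(S)+\big(\tfrac12+10^{-6}\chi-s\big)f(O'\mid S)-O_s(\delta).$$

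*Proof.* We make $O_s(1)$ moves and omit errors of order $O_s(\delta)$. For the current node $\tilde S$ and the current list $\tilde O$, put
$$\tilde W=f(\tilde O\mid\tilde S),\qquad M=f(\tilde S)+\tilde W/2.$$
Let $W$ and $M_0$ be their initial values; we may assume $W>0$. The quantity $\tilde W$ never increases, and $f(\tilde S)=M$ once the list is empty. We apply each move with $T=M$ and $n=w=\tilde W/2$. Then Swap gains $y^2/(4\tilde W)$ in $M$, Skip loses $y/2$, and Batch gains $\tau(m-m')/2$.

*Making room.* Let $N=\lceil400/s\rceil$. Call $o^*$ and the $N^3$ largest other items *big*, and the rest *small*. If there are small items, let $d$ be their largest size and $H$ their total size. Deal the items of $O'-o^*$ cyclically into $N$ piles, in decreasing order of size. Every pile has size at least $\mu=\max\{N^2d,H/N\}$. By submodularity, some pile can be deleted from the list at a loss of at most $W/N$ in $\tilde W$. Delete it.

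*Processing the list.* We swap every big item other than $o^*$. The item $o^*$ will be swapped or skipped.

For the small items we keep a number $\ell$, initially $0$. Put $m_0=\mu/N^2$ and $G=32W/\mu^2$. When the list begins with a small item, use Batch with quota $m_0$ and $\tau=G\ell$. The block is the longest prefix of small items of total size at most $m_0$. Then replace $\ell$ by $\ell'=\max\{0,\ell+m-m'\}$, and stop if $\ell'\ge\mu/2$.

The room left always exceeds $c(\tilde O)$ by at least $\mu-\ell$. Also $d\le m_0$, $\ell\le\mu$, and every threshold used is at most $32$. Hence all these moves are available.

At most $(H+\mu)/m_0$ batches meet their quota. At most $N^3+2$ complete a block followed by a big item or by the end of the list. In every other batch, the block and the next small item together exceed $m_0$, which happens at most $2H/m_0$ times. So there are at most $5N^3$ batches.

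Each batch gains at least $G(\ell'^2-\ell^2)/4-Gm_0^2$, and $5N^3Gm_0^2=160W/N$. Therefore, at all times,
$$M\ge M_0-\frac{sW}2+\frac{G\ell^2}4+(\text{gains from Swap})-(\text{loss from Skip}). \tag{3}$$
(The term in $\ell$ is absent if there are no small items.) If we stop with $\ell\ge\mu/2$, then $G\ell^2/4\ge2W$. This gives $f(\tilde S)\ge M_0+W/2$, and we are done. So assume that we exhaust the list, at a node $F$.

*The item $o^*$.* If $\chi<s$, swap $o^*$ and use (3). Otherwise $c^*\ge sB$, so all items larger than $o^*$ are big.

Consider two moments: just after making room, with $B_0=B$, and just before treating $o^*$, with $B_0=B^*$. Choose the one at which $\lambda=\tilde W/B_0$ is larger. Let $S_0$ and $O_0$ be its node and list. Then $\lambda\ge W/(2B)$.

If $o^*$ has $y\ge\lambda c^*/200$, swap it. The gain is at least $y^2/(4\lambda B^*)\ge10^{-6}\chi W$, as required.

Otherwise skip it, losing at most $\lambda c^*/400$. Now $F$ has at least $c^*$ unused room. Since $\lambda c^*\ge\chi W/2$, it is enough to find a gain of $\lambda c^*/256$.

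Fewer than $B_0/c^*$ items of $O_0$ are larger than $o^*$, and all of them are swapped. If their values $y$ sum to at least $\lambda B_0/8$, then by the Cauchy–Schwarz inequality their swaps gain at least $\lambda c^*/256$.

If not, their total marginal value with respect to $F$ is at most $\lambda B_0/8$. Follow Threshold$(\lambda/8,c^*)$ at $S_0$, rounded as in Lemma 2.3, until it has accepted size at least $8B_0$ or the stream ends. Let $X$ be its set. In the first case, $f(X\mid S_0)\ge\lambda B_0$. In the second, the items of $O_0$ of size at most $c^*$ have total marginal value at most $\lambda B_0/8$ with respect to $X$. In both cases, by (3),
$$f(F\cup X)\ge f(S_0)+\tfrac34\lambda B_0\ge M_0-\tfrac12sW+\tfrac14\lambda B_0 .$$
Since $c(X\setminus S_0)\le9B_0$, at most $1/\theta$ bins cover $X\setminus S_0$, where $\theta=c^*/(19B_0)$. Each of them can be added to $F$. By submodularity, one of them, $Z$, satisfies
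$$f(F\cup Z)\ge(1-\theta)f(F)+\theta f(F\cup X)\ge M_0-\frac{sW}2-\frac{\lambda c^*}{400}+\frac{\lambda c^*}{76}.\qquad∎$$

**Corollary 3.2.** *Consider a position with $n,w>0$, and put $a=w/n-1$. Suppose that $O'-o^*$ contains $N$ disjoint sets, each of size at least $B-b$; if $B\le b$, take $N=\infty$. If*
$$\frac a{4+2a}+10^{-6}\chi\ge s+\frac1N,$$
*then $O_s(1)$ further levels give value at least $T-O_s(\delta)$.*

*Proof.* If $B>b$, delete one of the sets, losing at most a $1/N$ fraction of $f(O'\mid S)$. This does not decrease $\chi$. Since $\frac12-\frac a{4+2a}=\frac n{n+w}$, Theorem 3.1 gives, up to $O_s(\delta)$, value at least $f(S)+\frac n{n+w}f(O'\mid S)\ge T$. ∎

## 4 Single-Pass $(1/2-\varepsilon)$-Approximation Algorithm

We fix absolute constants in the following order.

- Let $\kappa=1/100$, and choose $\rho\in(0,10^{-4})$ with $0.9(75\rho)^\kappa\le0.4$.
- Choose an integer $J$ with $10^{-6}\rho^2(1+10^{-5})^{J/2-2}>1$, and put $\chi_0=\rho^22^{-J}$.
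- Put $C_1=e^{8000}$, $\omega=10^{-7}\chi_0/C_1$, $\omega_0=0.9^{100}\omega$ and $\eta=\omega_0/1000$.

We assume that $\delta$ is below a sufficiently small absolute constant, and put $L=\ln(2/\delta)$.

An item of $O$ is *large* if its size exceeds $\rho$ times the total size of itself and all later items of $O$. The last item is always large. For a nonempty suffix $O'$ of $O$, we take $o^*$ to be its first large item, so that $\chi\ge\rho^2B^*/B$. The suffix is *critical* if $B\le2^JB^*$. In that case $\chi\ge\chi_0$.

**Theorem 4.1.** *Let $0<b_0\le K$ and $|c(O)/b_0-1|\le L^{-2}$. Suppose that $c(O)\le b_0$ or that $O$ is not critical. For a suitable $D=O(L^8)$, Algorithm 1 returns value at least*
$$\frac{b_0}{b_0+c(O)}-O(\delta L^8).$$

### 4.1 The Potential Function

For a position with $n,b>0$, and with $o$ and $y$ as in Lemma 2.2, put
$$a=\frac wn-1,\qquad u=\frac Bb-1,\qquad r=\frac{c(o)}b,\qquad q=\frac yn .$$
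The position is *ahead* if $u>0$. Using primes for the new position, the moves act as follows.

| Move | $a'$ | $u'$ |
|---|---|---|
| Skip | $a-q$ | $u-r$ |
| Buy | $\frac{a+q}{1-q}$ | $\frac{u+r}{1-r}$ |
| Swap | $\frac{a+q^2/(4+2a)}{1-q}$ | $\frac u{1-r}$ |
| Batch with $\tau=\pi n/b$, $m=xb$, $m'=x'b$ | $\frac{a+\pi(x-x')}{1-\pi x}$ | $\frac{u+x-x'}{1-x}$ |

In every row, $\partial a'/\partial a\ge1$ for $a\ge-1$, $0\le q<1$ and $0\le\pi x<1$. Hence **a surplus in $a$ is carried through every move.**

For $v\in(0,1]$, define
$$p(v)=\begin{cases}\min\{1,\ 0.9(\omega/v)^\kappa\}&\text{if }v\le\omega,\\ 0.9&\text{if }\omega\le v\le3\rho,\\ 0.9(3\rho/v)^\kappa&\text{if }v\ge3\rho,\end{cases}$$
and let $p(0)=1$. The potential $\Phi$ on $[-1,1]$ is given by $\Phi(0)=0$ and
$$\Phi'(u)=p(-u)\quad(u\le0),\qquad\Phi'(u)=1+\kappa\max\Big\{0,\ln\frac u{2\omega}\Big\}\quad(u>0).$$
It is convex and has a Lipschitz derivative. We have $\Phi(u)\ge u$, with equality on $[-\omega_0,2\omega]$. Since $p(1/25)\le0.4$, we have $\Phi>-1/2$. Since $\Phi'(u)\ge81$ for $u\ge2C_1\omega$, direct integration gives
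$$\Phi(u)\ge80u-C_1\omega\qquad(u\ge0). \tag{4}$$

Call a move *productive* if it is a Skip, a Buy or Swap with $q\ge p(1)r$, or a Batch with $\pi\ge p(1)$. The next four lemmas are proved in Appendix A. In the first three, $0\le q<1$ and $0<r<1$.

**Lemma 4.2.** *Let $-3/4<u\le0$, $r\le1+u$ and $a=\Phi(u)$. Some productive move of Lemma 2.2 gives $a'\ge\Phi(u')$. Moreover, either $u'\le0$, or the move is a Buy with $u>-\omega$ and $u'\le2\omega$.*

**Lemma 4.3.** *Let $0<u\le4\rho$, $r\le2\rho$ and $a=\Phi(u)+R/b\le1/10$, where $R\ge0$. Then either*

1. *Skip gives $u'\le0$ and $a'\ge\Phi(u')$, or*
2. *a productive Skip or Swap gives $u'>0$ and $a'\ge\Phi(u')+R'/b'$, where $R'=R+c(o)^2/(100b)$.*

**Lemma 4.4.** *Let $|u|\le\eta$, $r\le2\rho$ and $a=u$. Some productive move of Lemma 2.2 gives $u'\le\omega_0$ and $a'\ge\Phi(u')+r^2/25$.*

Let $h$ be small and suppose $r\le h$. An *$h$-batch for a function $\Psi$* is the Batch move with $\pi=\Psi'(u)$ and quota $hb$. Its block is the longest prefix that has total size at most $2hb$ and only items of size at most $hb$. Its parameter $d$ is the largest member of $\mathcal C$ not exceeding $hb$. Thus $x,x'\le2h$.

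**Lemma 4.5.** *Suppose $|u|\le3/4$, $a\ge\Psi(u)\ge u$ and $0\le\pi=O(1)$. If $\Psi'$ is $A$-Lipschitz between $u$ and $u'$, an $h$-batch for $\Psi$ gives*
$$a'-\Psi(u')\ge\frac{a-\Psi(u)}{1-\pi x}-O\big(h^2(|\pi-1|+A)\big).$$

### 4.2 Proof of Theorem 4.1

Start at the root with $O'=O$, $b=b_0$, $n=T=\frac{b_0}{b_0+c(O)}-\delta$ and $w=1-T$. Then $|u|\le L^{-2}$ and $a\ge u+3\delta$.

Call a position *won* if $O(1)$ further levels give value within $O(\delta)$ of its target. It suffices to reach a won position in $O(L^8)$ moves. We keep a *reserve* $R\ge0$, which is set to $0$ whenever $u\le0$. We maintain that $O'$ is a suffix of $O$ and that
$$u\le4\rho,\qquad a\ge\Phi(u)+R/b. \tag{5}$$
Put $\sigma=R/5+10^{-6}(c^*)^2/B^*$.

**Claim 1.** *A position that satisfies (5) and is not won has the following properties.*

- (a) *We have $n>\delta$ and $u>-3/4$, and $q<1$ if $r\le1$.*
- (b) *If $-\omega\le u\le0$, then $O'$ is not critical.*
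- (c) *If $u>0$ and $B\ge4B^*$, then $a\le1/10$, $u<3\rho$ and $\sigma<17\rho B$.*
- (d) *If, in the situation of (c), $O'$ is critical, then the items before $o^*$ of size at most $\sigma/32$ have total size less than $B/4$.*

*Proof.* (a) A position with $n\le\delta$ is won, and if $q\ge1$ and $r\le1$ then Buy wins. Suppose $u\le-3/4$. Apply Batch to the whole list, with $\tau=2n/b$ and quota $b/2$. Either $n'\le0$, or the list becomes empty and $w'\ge w-n/2\ge0$. In both cases the node meets its target.

(b) Here $a\ge-\omega$. If $O'$ were critical, Corollary 3.2 would apply with $s=\omega$.

(c) The items before $o^*$ have total size at least $3B/4$, and each has size at most $\rho B\le2\rho b$. Let $t\le2\rho$ be such that those of size at most $tb$ have total size at least $B/4$. The value $t=2\rho$ qualifies. Grouping these items greedily gives at least $1/(8(u+t))$ disjoint sets of size at least $ub=B-b$. Since Corollary 3.2 does not apply with $s=\omega$,
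$$\frac a{4+2a}+10^{-6}\chi<\omega+8(u+t).$$
Taking $t=2\rho$ shows that $a\le1/10$, so the first term is at least $a/5$. Now (4), (5) and $b\le B$ give
$$8u+\sigma/B<8t+C_1\omega. \tag{6}$$
Taking $t=2\rho$ again proves (c).

(d) Otherwise $t=\sigma/(32b)\le\sigma/(16B)$ qualifies. Then (6) gives $\sigma/B<2C_1\omega$, whereas $\sigma/B\ge10^{-6}\chi_0=10C_1\omega$. ∎

**The strategy.** Let $\Lambda=2L/\eta$, $\gamma=c_1L^{-3}$ and $h=c_2L^{-7}$. Here $c_1$, and then $c_2$, are sufficiently small constants. We play until the position is won.

*Stage 1* has $R=0$ and maintains
$$|u|\le\eta,\qquad a\ge\Psi(u):=u+\beta\delta\cosh(\Lambda u),\qquad 1\le\beta\le2.$$
This holds initially with $\beta=2$, and it implies (5). At each step, use the first applicable rule.

- If $\delta\cosh(\Lambda u)\ge\Lambda^{-2}$, go to Stage 2.
- If $r>\gamma$, make the move of Lemma 4.4 and go to Stage 2.
- Otherwise make a $\gamma$-batch for $\Psi$.

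In the third case, $|u|\le L/\Lambda=\eta/2$ and $|u'-u|=O(\gamma)$, so $|u'|\le\eta$. Also $|\pi-1|\le2\Lambda\delta\cosh(\Lambda u)\le2/\Lambda$. The hyperbolic cosine varies by at most a constant factor between $\Lambda u$ and $\Lambda u'$. So the loss in Lemma 4.5 is $O(\gamma^2\Lambda^2)\,\delta\cosh(\Lambda u')$. We pay for it by decreasing $\beta$ by $O(\gamma^2\Lambda^2)$.

*Stage 2* maintains $a\ge\Phi(u)+R/b+\xi$ with $\xi\ge0$. It starts with $R=0$ and $\xi=\gamma^2/25\le\Lambda^{-2}$.

- If $r>h$, use Lemma 4.2 or Lemma 4.3, according to the sign of $u$. The surplus $\xi$ is carried along.
- Otherwise make an $h$-batch for $\Phi$, and decrease $\xi$ by $O(h^2)$.

A batch can keep the same $R$. Indeed, $R>0$ implies $\pi\ge1$, and then $b(1-\pi x)\le b'$.

It remains to check that the lemmas apply, and that $\beta\ge1$ and $\xi\ge0$ throughout. The next two claims hold for every initial part of the play on which the invariants hold, so they establish this by induction.

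**Claim 2.** *Every ahead position of the play has $B\ge4B^*$.*

*Proof.* Suppose not. Consider the maximal run of consecutive ahead positions that ends at the first counterexample. No large item is passed during the run, so $o^*$ and $B^*$ stay fixed. The reserve does not decrease, and each move decreases $B$ by less than one percent.

The run begins with $B\ge2^{J-1}B^*$. If it begins at the root, this follows from the hypothesis of the theorem. Otherwise it is entered from a position with $-\omega\le u\le0$, which is not critical by Claim 1(b). The entering move is a Buy or a batch. It passes no large item and decreases $B$ by less than one percent.

Let $P_1$ be the first critical position of the run. Let $P_{j+1}$ be the first position at which $B$ is at most half its value at $P_j$. Let $P_k$ be the last of these with $B\ge4B^*$. Then $k\ge J/2-1$, and $B<16B^*$ at $P_k$.

Fix $j<k$, and take $B$ and $\sigma$ at $P_j$. Items of total size at least $B/2$ are passed between $P_j$ and $P_{j+1}$. By Claim 1(d), those larger than $\sigma/32$ have total size more than $B/4$. None of them is passed in a batch, because $\sigma/32\ge10^{-6}\chi_0B/32>\gamma B$. At most one, of size at most $\rho B$, is passed using Lemma 4.4.

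The others have total size at least $B/5$, and they fall under Lemma 4.3(2). Hence $R$ grows by at least
$$\frac B5\cdot\frac{\sigma}{32}\cdot\frac1{100B}=\frac\sigma{16000},$$
and $\sigma$ grows by a factor of at least $1+10^{-5}$.

At $P_1$ we have $\sigma\ge10^{-6}\rho^2B^*$. By the choice of $J$, we get $\sigma>B^*$ at $P_k$. But Claim 1(c) gives $\sigma<17\cdot16\rho B^*<B^*$ there. ∎

By Claim 2, every ahead position has $r\le2\rho$. By Claim 1(b), so does every position of Stage 1 that has $u\le0$ and is not won. Claim 1 supplies the other hypotheses of Lemmas 4.2–4.5. Since $u<3\rho$ before each move, $u\le4\rho$ after it.

**Claim 3.** *Stage 1 has $O(L/\gamma)$ moves and Stage 2 has $O(L/h)$ moves. Throughout, $b\ge b_0\delta^{O(1)}$. The hidden constants do not depend on $c_1$ or $c_2$.*

*Proof.* For any move, write $b'=(1-x)b$ and $B'=B-x'b$. All our moves are productive, so $n'\le(1-p(1)x)n$. Since $n>\delta$ before each move, $\sum x=O(L)$. Also $u'-u=x(1+u')-x'\le2x-x'$, so $\sum x'=O(L)$.

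In Stage 2, every move has $x+x'\ge h$, except for a batch that stops in front of an item larger than $hb$. The move after such a batch treats that item and has $x+x'\ge h$. Stage 1 is the same with $\gamma$ in place of $h$. This gives the two counts.

Finally, $x>2\rho$ is possible only when $u<-\omega$, and then $x\le1+u<1-\omega$. Hence $\ln(b_0/b)=O(\sum x)=O(L)$. ∎

The total decrease of $\beta$ is $O(\gamma\Lambda^2L)$, which is at most $1$ for small $c_1$. The total decrease of $\xi$ is $O(hL)$, which is at most $\gamma^2/25$ for small $c_2$. So the invariants persist, and a won position is reached within $O(L/h)=O(L^8)$ moves. This proves Theorem 4.1. ∎

### 4.3 Dynamic Updates and Rounding

**Guessing the optimal value.** As in [2], we run Algorithm 1 on $f/V$ for powers $V$ of $1+\delta$. Let $f_{\max}$ be the largest singleton value seen so far. We keep only the copies with $f_{\max}/2\le V\le Kf_{\max}/\delta$. A copy with larger $V$ would have accepted no item so far, so it can be started when it enters this range.

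There are $O(\log(K/\delta)/\delta)$ copies at any time. One surviving copy has $V\le f(\mathrm{OPT})\le(1+\delta)V$, and we analyze it with $O=\mathrm{OPT}$. If it creates a node of scaled value at least $1$, its ratio is at least $1/(1+\delta)$. This justifies the assumption made in Section 2.1.

**Proof of Theorem 1.1(1).** We may assume that $\varepsilon$ is below a small constant. Take $\delta=\lceil1/\varepsilon\rceil^{-2}$, so that $O(\delta L^8)\le\varepsilon/2$. Round each size up to a power of $1+\delta$. Then $|\mathcal C|=O(\log K/\delta)$, and the rounded size $B$ of OPT is at most $(1+\delta)K$.

If $B\le K/4$, the root position with $n=w=1/2$ and $b=K$ is won, by the proof of Claim 1(a). Otherwise apply Theorem 4.1 with $b_0=\min\{B,K\}$. It gives the ratio $1/2-\varepsilon$ unless $B>K$ and OPT is critical.

In that remaining case, OPT has an item of true size greater than $\zeta K$, where $\zeta=\rho2^{-J-1}$. With the true sizes, this item has $\chi\ge\zeta^2$. We therefore also run Algorithm 1 with the true sizes and $\mathcal C=\{1,\dots,K\}$, using absolute constants for the accuracy and the depth. By Theorem 3.1 with $s=10^{-7}\zeta^2$, it has ratio at least $1/2$ in this case. Its space is $K^{O(1)}$.

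The second run is unnecessary if all sizes are at most $\zeta K$. It is also unnecessary if capacity $(1+\delta)K$ is allowed, since we can then take $b_0=B$.

It remains to bound the space of the first run. In Section 4.2 we have $b\ge K\delta^{O(1)}$ by Claim 3. So each move there uses $d\ge K\delta^{O(1)}$ and, for a batch, $\tau\le\delta^{-O(1)}/K$. Only $\delta^{-O(1)}$ procedures at a node have such parameters. Just $O(1)$ further levels, below the won position, use other procedures.

We therefore create a node only if its path from the root has at most this constant number of steps of the latter kind. The tree then has $\delta^{-O(D)}\,\mathrm{polylog}(K)$ nodes. As $D=O(\log^8(1/\varepsilon))$, the space bound follows. ∎

**Proof of Theorem 1.1(2).** First let $K$ exceed a large absolute constant. Use the true sizes, $\delta=K^{-2}$, and capacity $K+1/2$. By integrality, this capacity admits the same feasible sets as $K$. Apply Theorem 4.1 with $b_0=(1+\frac1{2K})\,c(\mathrm{OPT})$. The ratio is at least
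$$\frac{2K+1}{4K+1}-O\Big(\frac{\log^8K}{K^2}\Big)\ge\frac12+\frac1{9K},$$
and the space is $K^{O(D)}=K^{O(\log^8K)}$.

For bounded $K$, apply Theorem 3.1 at the root, with $o^*$ the last item of OPT. Here $\chi\ge1/K$, so $s=10^{-7}/K$ and a small constant $\delta$ give the ratio $1/2+\Omega(1/K)$. ∎

## 5 Multiple-Pass Streaming Algorithm

With a second pass, no branching is needed.

> **Algorithm 2.** In the first pass, keep the best singleton, of value $f_{\max}$. For each power $\tau$ of $1+\varepsilon$ in $[f_{\max}/(4K),f_{\max}]$, keep a set $S_\tau$, initially empty. Add $e$ to $S_\tau$ if it fits and $f(e\mid S_\tau)\ge\tau c(e)$.
>
> In the second pass, find for each $S_\tau$ the best single item that fits, if there is one, and add it. Return the best set obtained, or the singleton if it is better.

**Proof of Theorem 1.1(3).** A threshold above the current $f_{\max}$ would have accepted nothing, so the range can be updated during the pass. The space is $O(K\log K/\varepsilon)$.

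We may assume $|\mathrm{OPT}|\ge2$. Let $o_1$ be its largest item, and put $K'=K-c(o_1)\ge1$. Since $f(\mathrm{OPT})\le(K'+1)f_{\max}$, the number $\tau^*=f(\mathrm{OPT})/(2K')$ lies in $[f_{\max}/(2K),f_{\max}]$. Hence some threshold $\tau\in[\tau^*/(1+\varepsilon),\tau^*]$ is kept.

If $c(S_\tau)>K'$ after the first pass, then $f(S_\tau)\ge\tau K'\ge(1/2-\varepsilon)f(\mathrm{OPT})$. Otherwise every item of OPT fitted when it arrived, so $f(o\mid S_\tau)\le\tau c(o)$ for all $o\in\mathrm{OPT}$. Thus
$$f(\mathrm{OPT})\le f(S_\tau+o_1)+\tau K'\le f(S_\tau+o_1)+f(\mathrm{OPT})/2 .$$
The set $S_\tau+o_1$ is feasible, so the second pass finds a set at least as good. ∎

## A Omitted Proofs in Section 4

### A.1 Proof of Lemma 4.2

Write $g(t)=-\Phi(-t)$, $v=-u$, $\alpha=g(v)$ and $p=p(v)$. The function $t^\kappa p(t)$ is nondecreasing. Hence
$$\alpha\le\min\Big\{v,\frac{pv}{1-\kappa}\Big\},\qquad g\Big(\frac v{1-r}\Big)-\alpha\ge\Delta:=pvr(1-r)^{\kappa-1}.$$
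Say that a move *works* if it gives $a'\ge\Phi(u')$. Skip works if $q\le g(v+r)-g(v)$. We may therefore assume $q>p(v+r)\,r$, which makes Buy and Swap productive.

Let $v_1=(v-r)/(1-r)$, so that $v-v_1=r(1-v_1)$. Buy works if $g(v)-g(v_1)\le q(1-g(v_1))$. Since $g(v_1)\le v_1$, it works if $q\ge\bar pr$, where $\bar p$ is the average slope of $g$ on $[v_1,v]$.

Swap works if, for some $\Delta_0\in[0,\Delta]$,
$$(1-q)(\alpha+\Delta_0)+q^2/4\ge\alpha. \tag{7}$$

*Case 1: $r\le v$.* Here $r\le1/2$ and $v_1\ge0$. The average of $(1-t)^{-\kappa}$ over $[0,\theta]$ is convex in $\theta$, so it is at most $1+2\kappa\theta$ for $\theta\le1$. This gives $\bar p\le\min\{1,\ p(1+2\kappa r/v)\}$.

If Buy fails, then $0.99pr\le q<\bar pr\le r$. Consequently
$$(1-q)\Delta\ge pvr(1-2\kappa r),\qquad\alpha q\le\alpha pr(1+2\kappa r/v).$$
If $p\ge1/2$, then $\alpha\le v$ gives $\alpha q-(1-q)\Delta\le4\kappa pr^2\le q^2/4$. If $p<1/2$, then $\alpha\le0.51v$ gives $\alpha q\le(1-q)\Delta$. In both cases (7) holds with $\Delta_0=\Delta$.

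*Case 2: $r>v$, and $v\ge\omega$ or $r\ge2v$.* Minimizing over $q$ shows that (7) follows from $\Delta_0\ge(\alpha+\Delta_0)^2$.

If $v\ge\omega$, take $\Delta_0=pv^2$. It suffices that $p(1.011+v)^2\le1$. This holds for $v\le1/25$ because $p\le0.9$. It holds for $1/25\le v\le1/2$ because $p\le0.4$. No other $v$ occurs, since $v<r\le1-v$.

If $v<\omega$ and $r\ge2v$, take $\Delta_0=1.8v^2$ and use $\alpha\le v$.

*Case 3: $v<r<2v$ and $v<\omega$.* Here $v_1\ge-2\omega$, so $\bar p\le1$. If $q\ge r$, then Buy works and gives $u'\le2\omega$. Otherwise $0.9r\le q<r$. Then $(1-q)\Delta\ge0.89vr$, $q^2/4\ge0.2vr$ and $\alpha q\le vr$, so (7) holds with $\Delta_0=\Delta$. ∎

### A.2 Proof of Lemma 4.3

Write $t_+=\max\{t,0\}$. Assume that Skip achieves neither alternative. We show that Swap achieves the second one.

For $t\ge0$ we have $t\Phi'(t)-\Phi(t)=\kappa(t-2\omega)_+$. Integrating the derivative of $t\mapsto t\Phi(u/t)$ over $[1-r,1]$ therefore gives
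$$(1-r)\Phi(u')\le\Phi(u)+\kappa r(u'-2\omega)_+ .$$
Also $(1-r)a'\ge a+a\frac{q-r}{1-q}+\frac{q^2}5$. So it suffices to prove
$$a\,\frac{q-r}{1-q}+\frac{q^2}5-\kappa r(u'-2\omega)_+\ge\frac{r^2}{100}. \tag{8}$$

*Case 1: $r\ge u$.* The failure of Skip gives
$$q>a-\Phi(u-r)\ge a+0.9(r-u)\ge\max\{a,\ 0.9r\}.$$
The first term of (8) is negative only if $q<r$. In that event $a<r$, and the term is at least $-0.11r^2$. The second term is at least $0.16r^2$. The third is at least $-0.02r^2$, since $u'\le2r$. Thus (8) holds.

*Case 2: $r<u$.* Let $P=\Phi'(u-r)-1\ge0$. The failure of Skip gives $q-r>rP-r^2/100$. Hence $\frac{q-r}{1-q}\ge rP-r^2/50$, and the first term of (8) is at least $urP-r^2/500$. The second is at least $0.19r^2$.

The inequality $t\ln(t/t_0)\ge t-t_0$ gives $uP\ge\kappa(u-r-2\omega)_+$. Since $u'\le u+r$, the third term is at least $-urP-2\kappa r^2$. Again (8) holds.

In both cases $q\ge0.9r$, so the move is productive. ∎

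### A.3 Proof of Lemma 4.4

Swap keeps $|u'|\le\omega_0$, so it gives
$$a'-\Phi(u')=\frac1{1-q}\Big(\frac{q^2}{4+2u}+\frac{u(q-r)}{1-r}\Big). \tag{9}$$

Suppose first that $r\le\omega_0/4$. Then all three moves keep $|u'|\le\omega_0$, where $\Phi(u')=u'$.

- If $q\le r-r^2$, Skip gives $a'-u'\ge r^2$.
- If $q\ge r+r^2$, Buy gives $a'-u'=\frac{(1+u)(q-r)}{(1-q)(1-r)}\ge r^2/2$.
- Otherwise use Swap; (9) is at least $r^2/10$.

Now suppose that $r>\omega_0/4$, so that $r\ge250|u|$. If $q\le r/2$, use Skip. Since $\Phi(u-r)\le0.9(u-r)$, we get $a'-\Phi(u')\ge0.4r+0.1u\ge r/4$. If $q>r/2$, use Swap. Then $|q-r|\le q$ and $|u|\le q/125$, so (9) is at least $0.19q^2\ge r^2/25$.

Every Buy or Swap used here has $q\ge r/2$ and is therefore productive. ∎

### A.4 Proof of Lemma 4.5

Since $a'$ is affine in $a$ with slope $1/(1-\pi x)$, we may assume $a=\Psi(u)$. Put $\Delta=u'-u$. Then $(1-x)\Delta=x-x'+ux$, so $|\Delta|=O(h)$. Using $a\ge u$, we obtain
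$$a'-a=\frac{\pi(x-x'+ax)}{1-\pi x}\ge\pi\Delta\,\frac{1-x}{1-\pi x}\ge\pi\Delta-O\big(|\pi-1|h^2\big).$$
On the other hand, $\Psi(u')-\Psi(u)\le\pi\Delta+A\Delta^2/2$. Subtracting proves the lemma. ∎
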